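# How many extra dimensions are needed to discretize a neural operator continuously?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study finite-dimensional discretizations of invertible neural operators that are injective and depend continuously on the operator. Furuya, Puthawala, de Hoop and Lassas proved that the diffeomorphisms of a Hilbert space admit no continuous approximation functor. Their obstruction is orientation, which applies neither to neural operator layers nor to discretizations with a larger output space. We prove a sharp no-go theorem that covers both: a continuous injective discretization $V\to W$ can be accurate on $d\ge2$ prescribed modes if and only if $\dim W-\dim V\ge d$. The lower bound holds already for rotations of planes. Hence orientation-preserving bilipschitz layers admit no continuous approximation functor, and exactness on $V$ requires doubling the dimension. For general diffeomorphisms we remove the continuity hypothesis altogether. We then locate the limits of the obstruction. It disappears for layers of angle less than $\pi$, whereas strong monotonicity means angle less than $\pi/2$. It also disappears if convergence is required only for each layer separately.

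## 1 Introduction

A neural operator [3] is a trainable map between function spaces, and every implementation replaces it by a map between finite-dimensional spaces. In generative modeling and inverse problems the operator is often invertible. One then wants the replacement to be injective, and to change little when the operator changes little.

Furuya, Puthawala, de Hoop and Lassas [1, Theorem 2] showed that these requirements conflict on the class of all diffeomorphisms of a Hilbert space $X$. By Kuiper's theorem [4], a path of invertible operators joins the identity to a reflection. No path of finite-dimensional diffeomorphisms can follow it.

This argument leaves the question open for neural operator layers. A layer is a compact perturbation of the identity, so an invertible layer has an orientation, its Leray–Schauder degree. Kuiper's path must therefore leave the class of layers. The argument also fails once the output space has one extra dimension, because the linear injections $\mathbb R^n\to\mathbb R^{n+1}$ form a connected set.

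We show that there are higher obstructions, one for each number of extra dimensions. They occur among the simplest layers, those that rotate one plane and fix its orthogonal complement. An explicit discretization matches the resulting lower bound in every dimension.

### 1.1 Related work

The closest work is [1], and we know of no earlier strengthening of its no-go theorem. That paper also discretizes strongly monotone layers continuously [1, Theorem 3]. It factors each bilipschitz layer, on a ball, into strongly monotone layers and possibly a reflection [1, Theorem 4], and then discretizes the factors. Our results show that this procedure cannot be made into a continuous approximation functor of the layer itself.

Adding dimensions to gain invertibility is a familiar device [5], and our upper bound adapts the graph construction used in [2, 5]. Injective approximation of one map at a time in dimension $2n+1$ goes back to Whitney [6], and is carried out for neural operators in [2]. Stability under resampling of the input function is a different question, studied in [7].

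Our topological tools are classical. Reflections and Steenrod squares were applied to Stiefel manifolds by Steenrod and Whitehead [8]; see also [9]. For linear discretizations, our lower bound can be read off from that theory. To handle nonlinear ones we pass to odd maps, as in [10], and use characteristic classes as in parametrized Borsuk–Ulam theorems [11].

The angle of an operator is also an established notion. See [13] for linear operators, [14] for the condition that it be less than $\pi$, and [15] for nonlinear maps. The proof of Theorem 5 adapts ideas from the theory of Baire-one maps [16, 17].

### 1.2 Our contributions

1. We determine exactly how many extra dimensions a continuous injective discretization needs (Theorem 2). This extends the no-go theorem to orientation-preserving layers and to any bounded number of extra dimensions.
2. For general diffeomorphisms we prove no-go theorems about a single map, with no continuity or functoriality assumed (Theorem 3).
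3. We discretize all layers of angle less than $\pi$ with no extra dimension (Theorem 4). Compositions of two strongly monotone layers can thus be discretized continuously and exactly, and compositions of three cannot.
4. We show that a no-go theorem for layers must assume more than continuity and convergence for each separate layer (Theorem 5).

## 2 Definitions and notation

### 2.1 Hilbert spaces and layers

Throughout, $X$ is a real, separable, infinite-dimensional Hilbert space, and diffeomorphisms are $C^1$. For a closed subspace $V$ we write $P_V$ for the orthogonal projection, $B_V(r)$ for the closed ball, $\mathbb S(V)$ for the unit sphere and $\mathbb P(V)$ for the projective space. We put
$$\|f\|_{V,r}=\sup_{x\in B_V(r)}\|f(x)\|.$$
Sets of maps carry the topology of uniform convergence on bounded sets.

Let $S_0(X)$ be a family of finite-dimensional subspaces, directed by inclusion, with dense union. Limits $V\to X$ are taken along $S_0(X)$. We fix an orthonormal basis $(e_j)_{j\ge1}$ of $X$ inside this union and set $E_n=\operatorname{span}(e_1,\dots,e_n)$.

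**Definition 1** (Layer, after [1]). A *layer* is a map $F=I+T_2\circ G\circ T_1$ on $X$, where $T_1,T_2$ are compact linear operators and $G$ is $C^1$ and Lipschitz. The set of bilipschitz layers is $\mathcal L$.

**Lemma 1.** *Every $F\in\mathcal L$ is a diffeomorphism. For large $n$, the map $f_n=P_{E_n}F|_{E_n}$ is a diffeomorphism of $E_n$ whose orientation does not depend on $n$. The maps $f_n\oplus I$ and their derivatives converge to $F$ and $DF$ uniformly on balls. The two orientation classes $\mathcal L^+$ and $\mathcal L^-$ are open in $\mathcal L$.*

For $u\ne0$, let $R_u$ be the reflection in $u^\perp$. The *planar rotations* of a subspace $Y$ are the operators on $X$ in
$$\mathcal R(Y)=\{R_uR_v:\ u,v\in\mathbb S(Y)\}.$$
They are linear isometries that differ from $I$ by rank at most two, and they belong to $\mathcal L^+$.

### 2.2 Discretizations

**Definition 2** (Discretization). Let $V\subset W$ be finite-dimensional subspaces of $X$. A *discretization* $V\to W$ of a class $\mathcal F$ assigns to each $F\in\mathcal F$ a continuous injection $F_V:V\to W$. Its *padding* is $\dim W-\dim V$. It is

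- *continuous* if $F\mapsto F_V$ is continuous;
- *ballwise continuous* if, for each $r$, $\|F^{(j)}-F\|_{X,r}\to0$ implies $\|F^{(j)}_V-F_V\|_{V,r}\to0$;
- *exact* if $F_V=F|_V$ whenever $F(V)=V$.

Ballwise continuity is the notion in [1, Definition 8], and it implies continuity. Discretizations indexed by $V\in S_0(X)$ have property (A) if
$$\lim_{V\to X}\|F_V-F\|_{V,r}=0\qquad\text{for all }F\in\mathcal F,\ r>0.\tag{A}$$

An *approximation functor* [1, Definition 7] provides diffeomorphisms $F_V:V\to V$ with property (A). It is compatible with isomorphisms and with restrictions. The latter means that, for a closed subspace $X'$ with $F(X')=X'$, the map $F|_{X'}$ is assigned the maps $F_V$ with $V\in S_0(X)$ and $V\subset X'$. A functor *on $\mathcal F$* is one defined on the members of $\mathcal F$ and on these restrictions.

## 3 Obstructions to discretization and their limits

### 3.1 No-go theorem for discretization of neural operator layers

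We begin with an informal statement.

**Theorem 1** (No-go theorem, informal). *A continuous injective discretization that resolves at least two modes needs one extra output dimension for each of them. With fewer, it approximates some rotation of those modes worse than the zero map does.*

**Theorem 2** (Sharp no-go theorem). *Let $E\subset V\subset W\subset X$ be finite-dimensional, with $\dim E\ge2$. The following are equivalent.*

*(i) $\dim W-\dim V\ge\dim E$.*

*(ii) The class of all diffeomorphisms of $X$ has a ballwise continuous discretization $V\to W$ by $C^1$ maps such that*
$$\|F_V-F\|_{V,r}\le(1+r)\,\|(I-P_E)(F-I)\|_{V,r}\qquad\text{for all }F\text{ and }r>0.\tag{1}$$

*(iii) The class $\mathcal R(X)$ has a continuous discretization $V\to W$ such that $\|U_V-U\|_{V,1}\le1$ for all $U\in\mathcal R(E)$.*

In (iii) the maps $U_V$ need not be linear, differentiable or surjective. Only one resolution $V$ is involved, and no accuracy is required outside $\mathcal R(E)$.

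The proof is in Appendix A.2. Its idea is as follows. Fix $e\in\mathbb S(E)$ and a large finite-dimensional space $Y\supset E$. The rotations $R_uR_e$ are parametrized by $\mathbb P(Y)$. The odd parts of their discretizations define mod 2 cohomology classes of $\mathbb P(Y)$. If the padding is too small, accuracy on $\mathbb P(E)$ forces one of these classes to be nonzero. A Steenrod square identity then shows that the highest nonzero class has square zero. This is impossible in a projective space of large dimension.

**Corollary 1.** *There is no continuous approximation functor on $\mathcal R(X)$, and hence none on $\mathcal L^+$.*

**Corollary 2.** *Let $\mathcal R(X)\subset\mathcal F\subset\mathcal L$.*

*(a) If $\dim V\ge2$, then $\mathcal F$ has a continuous exact discretization $V\to W$ if and only if $\dim W\ge2\dim V$.*

*(b) Let finite-dimensional spaces $W_V\supset V$ be given for $V\in S_0(X)$. Then $\mathcal F$ has continuous discretizations $V\to W_V$ satisfying (A) uniformly on compact subsets of $\mathcal F$ if and only if $\dim W_V-\dim V\to\infty$.*

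**Remark 1.** In parts of [1] the map $G$ is also taken to be bounded, which excludes linear rotations. Both corollaries hold as well for the class of layers in $\mathcal L^+$ with bounded $G$; see Appendix A.2.4.

### 3.2 No-go theorem for a single diffeomorphism

For general diffeomorphisms, (A) can fail for a reason unrelated to injectivity. Let $Se_j=e_{j+1}$ and suppose $e_1\in V$. Then $P_VS|_V$ is not onto, so it annihilates a unit vector $x$; compare [18]. The invertible operator $2I+S$ sends $x$ to distance $1$ from $V$. We therefore compare $f:V\to W$ with $P_WF$, as in [1, Definition 1]. This can only decrease the error.

**Theorem 3.** *(a) There are a smooth bilipschitz diffeomorphism $\Phi$ of $X$ and subspaces $X_d$, $d\ge2$, each spanned by $d(d+3)/2$ of the vectors $e_j$, with the following property. If $X_d\subset V\subset W$ are finite-dimensional and $\dim W-\dim V<d$, then every continuous injection $f:V\to W$ satisfies*
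$$\|f-P_W\Phi\|_{V,2}>\frac1{4\pi}.$$

*(b) Let $V_n\subset W_n$ be finite-dimensional with $\dim V_n\to\infty$. Every diffeomorphism $F$ admits continuous injections $f_n:V_n\to W_n$ with $\|f_n-P_{W_n}F\|_{V_n,r}\to0$ for all $r$ if and only if $\dim W_n\ge2\dim V_n+1$ for all large $n$.*

Part (a) with $W=V$ contains [1, Theorem 2], with continuity and functoriality removed. The sufficiency in (b) is Whitney's theorem. The proof is in Appendix A.3.

### 3.3 Layers of angle less than $\pi$ and their continuous approximation

The *angle* of $F\in\mathcal L$ is
$$\vartheta(F)=\sup_{x\ne x'}\angle\big(F(x)-F(x'),\,x-x'\big)\in[0,\pi].$$
A bilipschitz layer is strongly monotone exactly when $\vartheta(F)<\pi/2$. The true threshold for discretization is twice as large.

**Theorem 4.** *For every finite-dimensional $V$, the class $\{F\in\mathcal L:\vartheta(F)<\pi\}$ has a continuous exact discretization by diffeomorphisms of $V$. If $c$ is the lower Lipschitz constant of $F$, then for $x\in V$*
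$$\|F_V(x)-F(x)\|\le e^{\Lambda}\operatorname{dist}(F(x),V),\qquad\Lambda=\frac{\operatorname{Lip}(F-I)}{\min(1,c)\cos(\vartheta(F)/2)}.\tag{2}$$
*Property (A) holds uniformly on compact subsets of the class. The construction commutes with isometric isomorphisms and with restrictions.*

The construction projects a vector field whose flow is $F$; see Appendix A.4. By Corollary 2, the value $\pi$ cannot be included.

**Corollary 3.** *Let $\dim V\ge2$. The class of compositions of $q$ strongly monotone layers has a continuous exact discretization $V\to V$ if and only if $q\le2$.*

### 3.4 Convergence for each layer separately

The proof in [1] uses only continuity and (A). Our corollaries also use exactness, which every approximation functor has, or uniformity on compact families. For layers, some such hypothesis is necessary.

**Theorem 5.** *The class $\mathcal L$ has continuous discretizations by diffeomorphisms $F_V:V\to V$, $V\in S_0(X)$, with property (A).*

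The proof is in Appendix A.5. By Theorem 2, these discretizations have error greater than $1$ at some rotation of $E_2$ for every $V\supset E_2$. That rotation moves as $V$ grows.

## 4 Quantitative approximation

Theorem 2 determines the optimal worst-case error on rotations. Taking the infimum over continuous discretizations $V\to W$ of $\mathcal L$, we have
$$\inf\ \sup_{U\in\mathcal R(E)}\|U_V-U\|_{V,1}=\begin{cases}1,&\dim W-\dim V<\dim E,\\0,&\dim W-\dim V\ge\dim E.\end{cases}$$
The value $1$ is approached by the constant assignments $F_V=\epsilon I$.

If the padding is $k\ge2$ and $E_k\subset V$, then (1) gives, for every $F=I+T_2GT_1\in\mathcal L$,
$$\|F_V-F\|_{V,r}\le(1+r)\,\|(I-P_{E_k})T_2\|\,\|G\circ T_1\|_{X,r}.$$
For example, let $X=L^2(\mathbb T^p)$ with the Fourier basis ordered by frequency, and let $T_2$ be bounded into $H^s$ with $s>0$. Then the error is $O(k^{-s/p})$.

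## 5 Conclusion

Restricting to orientation-preserving neural operator layers does not remove the obstruction to continuous discretization, and neither does bounded padding. The exact cost is one extra dimension per resolved mode. No padding is needed for layers of angle less than $\pi$. Theorem 2 and Corollaries 1 and 2 hold for both notions of continuity in Definition 2. The constructions in Theorems 4 and 5 are continuous, and we do not know whether they can be made ballwise continuous.

## A Proofs

### A.1 Proof of Lemma 1

The derivative $DF(x)$ is bounded below and is a compact perturbation of $I$, so it is invertible. The image of $F$ is open by the inverse function theorem, and closed because $F$ is bilipschitz. Thus $F$ is a diffeomorphism. The same argument applies on any closed subspace that $F$ maps into itself, and to any bilipschitz $C^1$ self-map of $E_n$.

Write $K=F-I$ and $P_n=P_{E_n}$. By compactness, $P_nT_2\to T_2$ and $T_1P_n\to T_1$ in norm. Hence $\operatorname{Lip}((I-P_n)K)\to0$, and $f_n$ is bilipschitz for large $n$. We have $f_n\oplus I=I+P_nKP_n$. Its convergence in $C^1$ on balls follows because $G$ and $DG$ are uniformly continuous on the compact set $\overline{T_1B_X(r)}$.

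For large $n$, the Brouwer degree of $f_n-f_n(0)$ on the unit ball at $0$ equals the Leray–Schauder degree of $F-F(0)$. The latter is unchanged by compact perturbations that are uniformly small on that ball. ∎

### A.2 Proofs from Sec. 3.1

#### A.2.1 Families of odd maps

An *odd family* over a space $Z$ is a continuous map $g:Z\times\mathbb S(V)\to W\setminus\{0\}$ with $g(\zeta,-x)=-g(\zeta,x)$.

**Lemma 2.** *Let $E\subset V\subset W$, with $\dim E=d\ge2$, $\dim V=n$ and $\dim W\le m:=n+d-1$. Let $Z$ be a closed Euclidean ball, or a real projective space of finite dimension at least $2m-2$. Let $g$ be an odd family over $Z$, and let $\iota:\mathbb P(E)\to Z$ be continuous. Then there are $u\in\mathbb S(E)$ and $x\in\mathbb S(V)$ such that $g(\iota[u],x)$ is a negative multiple of $R_ux$.*

*Proof.* Enlarging $W$, we may assume $\dim W=m$. Cohomology has coefficients in $\mathbb F_2$, so $H^*(\mathbb P(V))=\mathbb F_2[y]/(y^n)$.

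*Step 1: an invariant.* Let $\xi=(\mathbb S(V)\times W)/\big((x,w)\sim(-x,-w)\big)$. This is the sum of $m$ copies of the tautological line bundle over $\mathbb P(V)$, so its total Stiefel–Whitney class is $(1+y)^m$. By Thom's formula [12, §8], its Thom class $\tau\in H^m(\xi,\xi\setminus0)$ satisfies $\operatorname{Sq}\tau=(1+y)^m\tau$, where $\operatorname{Sq}$ is the total Steenrod square.

Put $M=Z\times[0,1]\times\mathbb P(V)$ and $M_0=Z\times\{0,1\}\times\mathbb P(V)$. The formula
$$s_g(\zeta,t,[x])=[x,\ (1-t)x+t\,g(\zeta,x)]$$
defines a map of pairs $(M,M_0)\to(\xi,\xi\setminus0)$. Set $\varepsilon(g)=s_g^*\tau\in H^m(M,M_0)$. This class is defined for any parameter space, is natural in that space, and is invariant under homotopies of odd families. Moreover,
$$\operatorname{Sq}\varepsilon(g)=(1+y)^m\varepsilon(g).\tag{3}$$

*Step 2: $\varepsilon(g)=0$.* Let $\sigma$ generate $H^1([0,1],\{0,1\})$. By the Künneth theorem there is a unique expansion
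$$\varepsilon(g)=\sigma\sum_{j=0}^{n-1}c_jy^j,\qquad c_j\in H^{m-1-j}(Z).$$
The degrees of the $c_j$ lie between $d-1\ge1$ and $m-1$. If $Z$ is a ball, all $c_j$ vanish.

Let $Z$ be a projective space. Since $\operatorname{Sq}\sigma=\sigma$ and $\operatorname{Sq}y=y(1+y)$, the Cartan formula turns (3) into
$$\sum_j(\operatorname{Sq}c_j)\,y^j(1+y)^j=\sum_jc_j\,y^j(1+y)^m.$$
Suppose that $j$ is the least index with $c_j\ne0$. Comparing coefficients of $y^j$ gives $\operatorname{Sq}c_j=c_j$. The degree $i$ of $c_j$ is positive, so $c_j^2=\operatorname{Sq}^ic_j=0$. But $c_j$ is the $i$-th power of the generator of $H^*(Z)$, and $2i\le\dim Z$. Hence $c_j^2\ne0$, a contradiction.

*Step 3: reflections have nonzero invariant.* Consider the odd family $R([u],x)=R_ux$ over $\mathbb P(E)$. Now $M$ is a compact manifold of dimension $(d-1)+1+(n-1)=m$, with boundary $M_0$. The value of $\varepsilon(R)$ on $[M,M_0]$ is the parity of the number of zeros of any transverse section homotopic to $s_R$ through sections with no zeros on $M_0$.

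Fix $u_0\in\mathbb S(E)$. Since $\dim(W\ominus V)=d-1$, there is a linear map $L:V\to W\ominus V$ with $E\cap\ker L=\mathbb Ru_0$. Consider the section given by
$$\tilde s(u,t,x)=x-2t\langle x,u\rangle u+Lx.$$
Scaling $L$ to zero deforms it to $s_R$. No zero appears on $M_0$, where the $V$-component is a unit vector.

At a zero of $\tilde s$, the $V$-component forces $[x]=[u]$ and $t=\tfrac12$. The other component then forces $[u]=[u_0]$. So there is exactly one zero, represented by $(u_0,\frac12,u_0)$. The derivative there is
$$(\dot u,\dot t,\dot x)\mapsto\dot x-\dot u-2\dot t\,u_0+L\dot x,\qquad\dot u\in E\cap u_0^\perp,\quad\dot x\in V\cap u_0^\perp.$$
If this vanishes, then $\dot t=0$, $\dot x=\dot u$ and $L\dot u=0$, so $\dot u=\dot x=0$. The zero is therefore transverse, and $\varepsilon(R)\ne0$.

*Step 4.* If the conclusion failed, the linear homotopy from $g(\iota[u],x)$ to $R_ux$ would avoid $0$. Then $\varepsilon(R)$ would be the pullback of $\varepsilon(g)=0$, contradicting Step 3. ∎

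#### A.2.2 Proof of Theorem 2

*(iii) ⇒ (i).* Put $d=\dim E$ and $n=\dim V$, and suppose $\dim W\le n+d-1$. Fix $e\in\mathbb S(E)$ and a subspace $Y\supset E$ of dimension $2(n+d)-3$. For $u\in\mathbb S(Y)$ let $U_u=R_uR_e$, and define
$$g([u],x)=\tfrac12\big((U_u)_V(R_ex)-(U_u)_V(-R_ex)\big),\qquad x\in\mathbb S(V).$$
This map is continuous and odd in $x$. It has no zeros because each $(U_u)_V$ is injective.

Apply Lemma 2 to the inclusion $\mathbb P(E)\subset\mathbb P(Y)$. We obtain $u\in\mathbb S(E)$ and $x\in\mathbb S(V)$ with $\|g([u],x)-R_ux\|>1$. Since $U_u(\pm R_ex)=\pm R_ux$, the left side is at most $\|(U_u)_V-U_u\|_{V,1}$. This contradicts (iii).

*(ii) ⇒ (iii).* For $U\in\mathcal R(E)$ the right side of (1) vanishes.

*(i) ⇒ (ii).* Choose a linear isometry $J:E\to W\ominus V$. The function $\omega_F(r)=\|(I-P_E)(F-I)\|_{V,r}$ is continuous and nondecreasing. Put
$$\eta_F(s)=\int_0^se^{-r}\omega_F(r)\,dr,\qquad F_V(x)=x+P_E(F(x)-x)+\eta_F(\|x\|)\,JP_Ex.$$
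The map $F_V$ is $C^1$, since the last term has derivative $O(\|x\|)$ near $0$. The bound $\eta_F(s)\le\omega_F(s)$ gives (1). Also $|\omega_F(s)-\omega_H(s)|\le\|F-H\|_{V,s}$, so
$$\|F_V-H_V\|_{V,r}\le(1+r)\|F-H\|_{V,r}.$$
This proves ballwise continuity.

Suppose that $F_V(x)=F_V(x')$, with $x\ne x'$ and $\|x\|\le\|x'\|$. The components in $V\ominus E$ give $(I-P_E)x=(I-P_E)x'$. Hence $P_Ex\ne P_Ex'$ and $\|P_Ex\|\le\|P_Ex'\|$, so $P_Ex'\ne0$. The components in $W\ominus V$ give
$$\eta_F(\|x\|)P_Ex=\eta_F(\|x'\|)P_Ex'.$$
If $\eta_F(\|x'\|)>0$, then $P_Ex'=\theta P_Ex$ with $0\le\theta\le1$. Comparing norms gives $\theta=1$, a contradiction. If $\eta_F(\|x'\|)=0$, then $\omega_F(\|x'\|)=0$. By (1), $F_V=F$ at both points, which contradicts the injectivity of $F$. ∎

#### A.2.3 Proofs of Corollaries 1 and 2

*Corollary 2(a).* Apply Theorem 2 with $E=V$. Exactness implies (iii), and (1) implies exactness.

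*Corollary 1.* Let $V\in S_0(X)$ have dimension at least $2$, and suppose $F(V)=V$. A functor assigns to $F|_V$ a family whose index set has $V$ as its largest element. Property (A) for $F|_V$ therefore says that $F_V=F|_V$. Thus the functor is exact, contrary to Corollary 2(a).

*Corollary 2(b).* Suppose such discretizations exist, and fix $d\ge2$. The set $\mathcal R(E_d)$ is compact. For all large $V$ we therefore have $E_d\subset V$, and (iii) holds with $E=E_d$. The padding is thus eventually at least $d$.

Conversely, let $d(V)$ be the largest $d\le\dim W_V-\dim V$ with $E_d\subset V$. Then $d(V)\to\infty$. Use (ii) with $E=E_{d(V)}$, and put $F_V=I$ if $d(V)<2$. The functions $F\mapsto\|(I-P_{E_d})(F-I)\|_{X,r}$ are continuous on $\mathcal L$ and decrease to $0$ as $d\to\infty$. Dini's theorem and (1) give uniform convergence on compact sets. ∎

#### A.2.4 Proof of Remark 1

It suffices to treat $E=E_d$, $Y=E_N$ and $e=e_1$; for Corollaries 1 and 2(a), use an orthonormal basis adapted to $V$. Choose a smooth function $\beta\ge0$ with $\beta(t)=0$ for $t\le1$ and $\beta(t)=t$ for $t\ge2$. For a unit vector $u=\sum u_je_j$ with finitely many nonzero coordinates, let $Q_u$ be the projection onto $\operatorname{span}(u,e)$. Put
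$$w_u(t)=u+\Big(\sum_ju_j\beta(t)^j\Big)e,\qquad H_u(t)=R_{w_u(t)}R_e,\qquad\tilde U_u(x)=H_u(\|Q_ux\|)\,x.$$
The vector $w_u(t)$ never vanishes: this is clear if $u\ne\pm e$, and $w_{\pm e}=\pm(1+\beta)e$.

For $t\ge2$, $H_u(t)$ is rational in $t$. It tends to $I$ as $t\to\infty$, because $\sum u_jt^j$ is a nonconstant polynomial. Hence $H_u-I=O(t^{-1})$ and $H_u'=O(t^{-2})$. Consequently $\tilde U_u=I+Q_uG_uQ_u$, where $G_u(x)=(H_u(\|x\|)-I)x$ is smooth, bounded and Lipschitz. The inverse $x\mapsto H_u(\|Q_ux\|)^*x$ is Lipschitz for the same reason. On the unit ball $\tilde U_u=U_u$, so $\tilde U_u\in\mathcal L^+$.

The map $[u]\mapsto\tilde U_u$ is continuous on each $\mathbb P(E_N)$. At $[e]$, where $Q_u$ jumps, this holds because $H_u\to I$ locally uniformly in $t$. For $u\in E$, the map $\tilde U_u$ preserves every $V\supset E$. The lower bounds above therefore go through with $\tilde U_u$ in place of $U_u$, and with the compact set $\{\tilde U_u:u\in\mathbb S(E_d)\}$ in place of $\mathcal R(E_d)$. The upper bounds pass to subclasses. ∎

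### A.3 Proofs from Sec. 3.2

#### A.3.1 Proof of Theorem 3(a)

Let $\mathcal S$ be the Hilbert space of symmetric Hilbert–Schmidt operators on $\ell^2$. Identify $X$ with $\mathcal S\oplus(\ell^2\otimes\ell^2)$ so that $(e_j)$ enumerates the standard orthonormal basis. Let $b$ be the first basis vector of $\ell^2$, and let $\mathcal S_d$ be the symmetric $d\times d$ matrices. Put $E=\mathbb R^d\otimes b$ and $X_d=\mathcal S_d\oplus E$.

We use the infinite repetition trick familiar from [4]. Let $J_1$ act on $\ell^2$ by quarter turns in the coordinate pairs $(1,2),(3,4),\dots$. Let $J_2$ do the same in $(2,3),(4,5),\dots$, with $J_2b=0$. Both are skew, and $e^{\pi J_1}e^{\pi J_2}=R_b$. For $A\in\mathcal S$ define the orthogonal operator
$$\Omega(A)=\exp(\pi A\otimes J_1)\exp(\pi A\otimes J_2).$$
The exponential is $1$-Lipschitz on skew operators, so $\|\Omega(A)-\Omega(A')\|\le2\pi\|A-A'\|$. For the projection $\Pi_u$ onto a unit vector $u$,
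$$\Omega(\Pi_u)=(I-\Pi_u)\otimes I+\Pi_u\otimes R_b=R_{u\otimes b}.$$

Choose a smooth $\chi$ that equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$. For $x=(A,z)$ set
$$\Phi(x)=\big(A,\ \Omega(\chi(\|x\|)A)\,z\big).$$
This map preserves $A$ and $\|x\|$, so replacing $\Omega$ by $\Omega^*$ gives its inverse. Both maps are smooth, Lipschitz on $B_X(3)$ and equal to $I$ outside it. Thus $\Phi$ is bilipschitz.

Let $\delta=1/(2\pi)$, let $u\in\mathbb R^d$ be a unit vector, and let $x=(x_1,x_2)\in\mathbb S(V)$. Then
$$\|\Phi(\Pi_u+\delta x)-(\Pi_u+\delta R_{u\otimes b}x)\|\le2\pi\delta^2\|x_1\|\|x_2\|\le\pi\delta^2.\tag{4}$$
The vector $\Pi_u+\delta R_{u\otimes b}x$ lies in $V$, so (4) also holds for $P_W\Phi$.

Let $Z$ be the closed unit ball of $\mathcal S_d$. A continuous injection $f:V\to W$ gives the odd family
$$g(A,x)=\frac{f(A+\delta x)-f(A-\delta x)}{2\delta}$$
over $Z$. Apply Lemma 2 with $\iota[u\otimes b]=\Pi_u$. For the resulting $u$ and $x$, (4) gives
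$$1<\|g(\Pi_u,x)-R_{u\otimes b}x\|\le\pi\delta+\delta^{-1}\|f-P_W\Phi\|_{V,2}.$$
Hence $\|f-P_W\Phi\|_{V,2}>1/(4\pi)$. ∎

#### A.3.2 Proof of Theorem 3(b)

If $m\ge2n+1$, every continuous map $\mathbb R^n\to\mathbb R^m$ is a uniform limit of smooth injections [6]. This proves sufficiency.

For necessity, pass to a subsequence on which $\dim W_n\le2\dim V_n$ and on which there are orthonormal vectors $v_n\in V_n$.

Call an operator a *finite rotation* if it is special orthogonal on a finite-dimensional subspace and the identity on the complement. It equals $e^S$ for some skew $S$ with $\|S\|\le\pi$. Its *twist* about $a$ with profile $\chi$ is
$$x\mapsto a+e^{\chi(\|x-a\|)S}(x-a).$$
Here $\chi$ is smooth, compactly supported and constant near $0$. The inverse is obtained by replacing $S$ with $-S$. Both maps are smooth, with Lipschitz constant at most $1+\pi\sup_t t|\chi'(t)|$.

Fix $n$ and drop it from the notation. Put $p=20v$ and $a=25v$. Choose a finite rotation $Q$ with $Qv\perp W$. Since $\dim(W\ominus V)\le\dim V$, there is also a finite rotation $U$ that maps a subspace $V'\subset V$ onto $W\ominus V$. Compose two twists, with profiles independent of $n$:

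- first the twist of $Q^{-1}U$ about $a$, with profile $1$ on $[0,1]$ and $0$ beyond $2$;
- then the twist of $Q$ about $p$, with profile $1$ on $[4,6]$ and $0$ outside $[2,8]$.

The composite is the identity outside the ball of radius $8$ about $p$. These balls are uniformly separated as $n$ varies. The composites therefore combine into one smooth bilipschitz diffeomorphism $F$. For $\|x\|,\|y\|\le1$,
$$F(p+x)=p+x,\qquad F(a+y)=p+5Qv+Uy.$$

Suppose that $f:V\to W$ is continuous and $\|f-P_WF\|_{V,26}\le\frac12$. Write $z\in B_W(1)$ uniquely as $x-Uy$ with $x\in V$ and $y\in V'$, and set $\psi(z)=f(p+x)-f(a+y)$. Then $\|z-\psi(z)\|\le1$. Brouwer's theorem gives a fixed point of $z\mapsto z-\psi(z)$, which is a zero of $\psi$. Since $p+x\ne a+y$, the map $f$ is not injective. ∎

### A.4 Proofs from Sec. 3.3

#### A.4.1 Proof of Theorem 4

*Construction.* Put $K=F-I$, $F_t=I+tK$ and $\mu=\min(1,c)\cos(\vartheta(F)/2)$. If two vectors $a,b$ make an angle at most $\vartheta<\pi$, projection onto their bisector gives $\|a+b\|\ge(\|a\|+\|b\|)\cos(\vartheta/2)$. Hence
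$$\|F_t(x)-F_t(x')\|\ge\mu\|x-x'\|,\qquad0\le t\le1.$$
By Lemma 1, each $F_t$ is a diffeomorphism. The vector field $v_t=K\circ F_t^{-1}$ is $\Lambda$-Lipschitz. It is jointly $C^1$ in time and space by the implicit function theorem. Let $F_V$ be the time-one map of
$$\dot y=P_Vv_t(y),\qquad y(0)=x\in V.$$
It is a diffeomorphism of $V$. The construction commutes with isometries. It commutes with restrictions because, by Appendix A.1, $F_t$ maps each closed $F$-invariant subspace onto itself.

*Error.* The curve $z(t)=F_t(x)$ satisfies $\dot z=v_t(z)=K(x)$. Thus
$$\|\dot y-\dot z\|\le\Lambda\|y-z\|+\|(I-P_V)K(x)\|.$$
Gronwall's inequality gives
$$\|y(t)-z(t)\|\le e^\Lambda\|(I-P_V)K(x)\|,\qquad0\le t\le1.\tag{5}$$
This proves (2) and exactness. It also proves (A), since $K$ maps balls to precompact sets.

*Continuity.* Let $\tilde F\to F$ within the class, with no uniform bound on the constants of $\tilde F$. We first show that $\tilde v_t\to v_t$ uniformly in $t$ and on bounded sets.

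Given a bounded set of points $y$, choose $R$ so that $x=F_t^{-1}(y)$ always lies in $B_X(R-1)$. Suppose that $\delta=\|\tilde F-F\|_{X,R}<\mu/2$. The preimage under $\tilde F_t$ of the segment from $\tilde F_t(x)$ to $y$ is a path from $x$ to $\tilde x=\tilde F_t^{-1}(y)$. Every point $x'\in B_X(R)$ on this path satisfies
$$\mu\|x'-x\|\le\|F_t(x')-y\|\le2\delta<\mu.$$
So the path never reaches the sphere of radius $R$, and $\|\tilde x-x\|\le2\delta/\mu$. It follows that $\|\tilde v_t(y)-v_t(y)\|\le(1+2\Lambda)\delta$.

By (5), the trajectories for $F$ that start in $B_V(r)$ stay in a ball $B_X(r')$ independent of $V$. Put $\gamma=\sup_t\|\tilde v_t-v_t\|_{X,r'+1}$, which tends to $0$. Gronwall's inequality, using only the Lipschitz constant of $v_t$, gives $\|\tilde y(t)-y(t)\|\le e^\Lambda\gamma$ as long as $\tilde y$ stays in $B_X(r'+1)$. Once $e^\Lambda\gamma<1$, it stays there up to time $1$. Therefore
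$$\sup_V\|\tilde F_V-F_V\|_{V,r}\to0.$$
The discretizations are thus equicontinuous at every $F$. Together with (A), this gives uniform convergence on compact sets. ∎

#### A.4.2 Proof of Corollary 3

A composition of two layers is a layer. Indeed,
$$(I+T_2'G'T_1')\circ(I+T_2GT_1)=I+(T_2\ \ T_2')\circ\tilde G\circ\binom{T_1}{T_1'},$$
where $\tilde G(a,b)=\big(G(a),\,G'(b+T_1'T_2G(a))\big)$, and $X\oplus X\cong X$. By the triangle inequality for angles, $\vartheta(F'\circ F)\le\vartheta(F')+\vartheta(F)$. So Theorem 4 applies when $q\le2$.

Every planar rotation is the cube of a rotation through at most $\pi/3$, which is a strongly monotone layer. For $q\ge3$ the class therefore contains $\mathcal R(X)$, and Corollary 2(a) applies. ∎

### A.5 Proof of Theorem 5

By Lemma 1 we may treat $\mathcal L^+$ and $\mathcal L^-$ separately. We give the proof for $\mathcal L^+$. For $\mathcal L^-$, use orientation-reversing maps and replace the base point $I$ by $R_{e_1}$.

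Let $\mathcal G_n$ be the set of orientation-preserving diffeomorphisms of $E_n$, extended by the identity on $E_n^\perp$. It is path connected. The topology is given by the metric $\rho(F,H)=\sum_{r\ge1}2^{-r}\min(1,\|F-H\|_{X,r})$. For $j\ge1$ put
$$|h|_j=\|h(0)\|+\operatorname{Lip}(h|_{B_X(2j)}),\qquad\mu_j(f)=\min\Big(1,\ \inf_{x\ne x'\in B_X(2j)}\frac{\|f(x)-f(x')\|}{\|x-x'\|}\Big).$$

*Step 1: short paths.* Suppose that $f,g\in\mathcal G_n$ and $|f-g|_j\le2^{-j-2}\mu_j(f)$. We claim that a path in $\mathcal G_n$ of $\rho$-diameter at most $\epsilon_j=(j+1)2^{-j}$ joins them.

Work on $E_n$. Choose a smooth cutoff $0\le\chi\le1$ that equals $1$ on $B_{E_n}(j)$, is supported in $B_{E_n}(2j)$, and has $\operatorname{Lip}\chi\le2/j$. Then
$$\|D(\chi(g-f))\|\le5|f-g|_j<\mu_j(f).$$
So the maps $f+s\chi(g-f)$, $0\le s\le1$, are local diffeomorphisms. They agree with $f$ outside a compact set, so they are proper, and hence diffeomorphisms by Hadamard's theorem.

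The last of them has the form $g\circ h$, with $h=I$ on $B_{E_n}(j)$. The maps $x\mapsto g(h(sx)/s)$ equal $g$ on $B_{E_n}(j/s)$, so they join $g\circ h$ to $g$ as $s$ decreases from $1$ to $0$. On $B_X(j)$, every map of the whole path is a convex combination of $f$ and $g$. The diameter is therefore at most $j|f-g|_j+2^{-j}\le\epsilon_j$.

*Step 2: a tree of approximants.* Choose a sequence $(g_i)$ in $\bigcup_n\mathcal G_n$ that contains a dense subset of each $\mathcal G_n$ for locally uniform $C^1$ convergence. Put
$$C_{j,i}=\{F\in\mathcal L^+:\ |F-g_i|_j\le2^{-j-3}\mu_j(g_i)\}.$$
These sets are $\rho$-closed, because Lipschitz bounds pass to uniform limits. For each $j$ they cover $\mathcal L^+$. This follows from Lemma 1, together with $\mu_j(F)>0$ and $|\mu_j(g)-\mu_j(F)|\le|g-F|_j$. Also, $\rho(F,g_i)\le\epsilon_j$ for $F\in C_{j,i}$.

If $C_{j,i}$ meets $C_{j+1,i'}$, then
$$|g_i-g_{i'}|_j\le2^{-j-2}\max\big(\mu_j(g_i),\mu_j(g_{i'})\big),$$
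so Step 1 applies to this pair.

Let $\mathcal T$ be the tree whose vertices are the words $(i_1,\dots,i_j)$ with $\bigcap_{l\le j}C_{l,i_l}\ne\emptyset$. Its root is the empty word, and edges of length $1$ join each word to its one-letter extensions. Define $\Gamma:\mathcal T\to\bigcup_n\mathcal G_n$ by sending the root to $I$ and $(i_1,\dots,i_j)$ to $g_{i_j}$. Send each edge at the root to any connecting path in some $\mathcal G_n$. Send each edge from level $j\ge1$ to level $j+1$ to a path from Step 1.

*Step 3: continuous maps into the tree.* Fix $N$, and let $\mathcal T_N$ be the finite subtree of words whose length and letters are at most $N$. For $i,j\le N$ put
$$D_{j,i}=\{F\in C_{j,i}:\ \rho(F,C_{j,i'})\ge1/N\text{ for all }i'<i\},$$
$$\phi_{j,i}(F)=\max\big(0,\ 1-3N\rho(F,D_{j,i})\big),$$
where the distance to the empty set is infinite. For fixed $j$ the sets $D_{j,i}$ are $1/N$-separated, so at most one $\phi_{j,i}(F)$ is positive.

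For a word $w=(i_1,\dots,i_j)$ in $\mathcal T_N$, let $|w|=j$ and $\phi_w=\min_l\phi_{l,i_l}$, with $\phi_\emptyset=1$. The words with $\phi_w(F)>0$ are the initial segments of a single word $w(F)$. Let $p_N(F)$ be the point on the branch from the root to $w(F)$ at height
$$h(F)=\max_w|w|\,\phi_w(F)\le|w(F)|.$$
The function $h$ is continuous, and $w(F')$ extends $w(F)$ for $F'$ near $F$. Hence $p_N:\mathcal L^+\to\mathcal T_N$ is continuous.

*Step 4: convergence.* Fix $F$, and let $i_l$ be the least index with $F\in C_{l,i_l}$. Fix $j$. Since the sets $C_{l,i}$ are closed, $\phi_{(i_1,\dots,i_j)}(F)=1$ for all large $N$. Then $p_N(F)$ lies at or beyond this vertex, and so
$$\rho\big(\Gamma(p_N(F)),F\big)\le\epsilon_j+\sum_{l\ge j}\epsilon_l.$$
As $j$ is arbitrary, $\Gamma(p_N(F))\to F$.

Finally, choose a strictly increasing sequence $n(N)$ with $\Gamma(\mathcal T_N)\subset\mathcal G_{n(N)}$. Given $V\in S_0(X)$, take the largest $N$ with $E_{n(N)}\subset V$ and set $F_V=\Gamma(p_N(F))|_V$. If there is no such $N$, set $F_V=I$. Each $F_V$ is a diffeomorphism of $V$ that depends continuously on $F$. Since $N\to\infty$ as $V\to X$, property (A) holds. ∎
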